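# A Short Proof of Distortion-Based Achievability for Joint Estimation of Sparse Signals and Measurement Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the achievability theorem of Akçakaya and Tarokh for the model $\mathbf y=\mathbf A(\mathcal T(\mathbf x,\boldsymbol\theta))+\mathbf n$. Here $\mathbf x$ is $k$-sparse with known energy, $\boldsymbol\theta$ lies in a fixed cube, $\mathbf A$ and $\mathbf n$ are complex Gaussian, and $\mathcal T$ satisfies their homogeneity, continuity and identifiability assumptions. The original proof uses a threshold decoder, two kinds of error events and two chi-square tail inequalities. We use least squares over a finite set, which leaves one kind of error event, and bound its probability by a $2\times2$ determinant. The same distortions are obtained, for both the joint and the standard model, under a weaker condition on the number of measurements.**

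## I. Introduction

Let $\mathbf x\in\mathbb C^n$ have $k$ non-zero entries. In compressed sensing, $\mathbf x$ is estimated from $m$ noisy measurements

$$\mathbf y=\mathbf A\mathbf x+\mathbf n. \tag{1}$$

For Gaussian $\mathbf A$, on the order of $k\log(n/k)$ measurements allow stable recovery [1], [2]. Akçakaya and Tarokh [3] considered the more general system

$$\mathbf y=\mathbf A\big(\mathcal T(\mathbf x,\boldsymbol\theta)\big)+\mathbf n, \tag{2}$$

in which a known, possibly non-linear map $\mathcal T$ depends on an unknown parameter $\boldsymbol\theta$. Under the assumptions recalled in Section II, they showed that the same order of measurements suffices, at the price of a larger distortion.

Their decoder covers the signal and parameter sets by finitely many candidates, and accepts any candidate whose residual is below a threshold. The analysis must therefore show both that a nearby candidate is accepted and that all distant ones are rejected. Each task uses its own quoted chi-square tail inequality. Jalali and Maleki [4] analyze least squares over a finite codebook for the real version of (1). Their noiseless bound also combines an upper and a lower tail, each with a free parameter, and their bounds for Gaussian noise involve further events.

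In this paper, we avoid estimating the size of any residual. Least squares depends only on the order of the residuals. Once the noise is appended to $\mathbf A$ as an extra column, an error means that a Gaussian matrix has reversed the order of the lengths of two fixed vectors. One Gaussian integral bounds the probability of this event. No threshold or chi-square tail inequality is needed, and both models are handled together.

The ingredients have precedents. We keep the covering and the approximation estimate of [3], with the standard volume count as in [5], and the decoding rule is that of [4]. Chernoff bounds on a difference of squared residuals are used for support recovery by Rahnama Rad [6] and by Chaabouni and Gamarnik [7]. Those papers compare a competitor with the true support, whereas here the truth need not be a candidate. The integral we use is the classical one for Hermitian Gaussian forms [8]. The resulting lemma is a complex relative of the sign-flipping estimates for random projections of Durrant and Kabán [9]. Our contribution is the shorter proof assembled from these ideas.

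Section II states the assumptions and the theorem. Section III defines the decoder and gives the proof. Section IV compares the constants in an example, and Section V concludes.

## II. Measurement Model and Main Result

### A. Assumptions on $\mathcal T(\cdot,\cdot)$

The examples motivating [3] come from magnetic resonance imaging, where $\mathcal T$ stacks $B$ copies of an image, each altered by a coil sensitivity or by motion. In general, $\mathcal T:\mathbb C^n\times\Theta\to\mathbb C^{nB}$, where $\Theta=[-U_{\boldsymbol\theta},U_{\boldsymbol\theta}]^{M_{\boldsymbol\theta}}$. Write $\|\cdot\|$ for the $\ell_2$ norm. The assumptions of [3] are as follows.

*Property 1:* $\mathcal T(t\mathbf x,\boldsymbol\theta)=t\,\mathcal T(\mathbf x,\boldsymbol\theta)$ for all $t\in\mathbb C$.

*Property 2:* $\|\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x',\boldsymbol\theta)\|^2\le B(1+\mu)\|\mathbf x-\mathbf x'\|^2$ whenever $\|\mathbf x-\mathbf x'\|^2\le\kappa$.

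*Property 3:* $\|\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x,\boldsymbol\theta')\|^2\le\eta\|\mathbf x\|^2$ whenever $\|\boldsymbol\theta-\boldsymbol\theta'\|^2\le\xi$.

*Property 4:* $\|\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x',\boldsymbol\theta')\|^2\ge\tau\|\mathbf x-\mathbf x'\|^2$.

The cube $\Theta$, the integer $B\ge1$ and the positive constants $\mu,\kappa,\eta,\xi,\tau$ do not depend on $n$, and $\tau\le B$. Rescaling both signals by Property 1 extends Property 2 to all $\mathbf x,\mathbf x'$.

### B. Main Result

Fix $P,\sigma>0$, and let $k$ and $m$ depend on $n$, with $1\le k<n$. The signal belongs to

$$\mathcal X=\{\mathbf x\in\mathbb C^n:\|\mathbf x\|_0=k,\ \|\mathbf x\|^2=P\}.$$

The matrix $\mathbf A$ is $m\times n$ in (1) and $m\times nB$ in (2), with i.i.d. $\mathcal N_C(0,1)$ entries. The noise $\mathbf n\sim\mathcal N_C(\mathbf 0,\sigma^2\mathbf I_m)$ is independent of $\mathbf A$.

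A decoder knows $\mathbf A$ and the model, and returns a $k$-sparse estimate $\hat{\mathbf x}$, together with $\hat{\boldsymbol\theta}\in\Theta$ in (2). We call $D$ *achievable* if, for some sequence of decoders,

$$p_{err}=\mathbb P\big(\|\mathbf x-\hat{\mathbf x}\|^2\ge D\big)\to0\qquad(n\to\infty),$$

uniformly over $\mathbf x\in\mathcal X$ and $\boldsymbol\theta\in\Theta$. This implies asymptotically reliable $D$-distortion performance in the sense of [3].

All logarithms are natural. Put

$$L(\delta)=\log\frac{9ePn}{\delta k},\qquad \phi(t)=\log\frac{(1+t)^2}{4t}=-\log\Big(1-\Big(\frac{t-1}{t+1}\Big)^2\Big).$$

On $[1,\infty)$, the function $\phi$ increases strictly from $0$ to $\infty$, and $\phi(t)\ge\big(\frac{t-1}{t+1}\big)^2$.

**Theorem 1:** *Let $\mathcal T$ satisfy Properties 1–4, and let $m>C_{ge}k\log(n/k)$ for a constant $C_{ge}>1$. There is a constant $\epsilon>0$ such that, with*

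$$\Delta=2B(1+\mu)\epsilon+2\eta P+\sigma^2,$$

*all distortions*

$$D_{\text{joint model}}>\Delta/\tau,\qquad D_{\text{standard model}}>\epsilon+\sigma^2 \tag{3}$$

*are achievable in (2) and (1), respectively. Each of the following choices of $\epsilon$ is valid.*

*(a) Any $\epsilon\le P$ such that, for all large $n$,*

$$C_{ge}\ge\Big(\frac{2\Delta+\sigma^2}{\sigma^2}\Big)^2\frac{L(\epsilon)}{\log(n/k)}. \tag{4}$$

*(b) If $n/k\ge r$ for a constant $r>1$ and all large $n$, the value*

$$\epsilon=KP/C_{ge}+(K-1)(\eta P+\sigma^2),$$

*where $K>1$ solves $C_{ge}\,\phi(K)=1+\log(9eC_{ge})/\log r$.*

*(c) Any $\epsilon\ge P$.*

*Proof:* See Section III-B. ∎

The existence assertion is Theorem 1 of [3], whose statement does not specify how $\epsilon$ depends on $C_{ge}$. Since choice (c) is trivial, the substance lies in that dependence. The proof in [3] requires, for some $\zeta>0$,

$$C_{ge}>4\Big(\frac{\Delta+\zeta+\sigma^2}{\sigma^2}\Big)^2\,\frac{\log\big(12ePn/(\epsilon k)\big)}{\log(n/k)}. \tag{5}$$

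For $\epsilon\le P$, condition (5) implies (4), so (a) and (c) include every case covered there. For such $\epsilon$, (5) also forces $C_{ge}>16$. Choice (b) applies to every $C_{ge}>1$, and its $\epsilon$ tends to $0$ as $C_{ge}\to\infty$.

## III. Decoder and Proof of the Main Result

### A. Least-Squares Decoder

**Lemma 2:** *For $0<\delta\le P$, there is a set $Q\subset\mathcal X$ with $|Q|\le e^{kL(\delta)}$ such that every point of $\mathcal X$ is within distance $\sqrt\delta$ of $Q$.*

*Proof:* Consider a subset of $\mathcal X$ whose points are more than $\sqrt\delta$ apart. Its points with a given support are centers of disjoint balls of radius $\sqrt\delta/2$, inside a ball of radius $\sqrt P+\sqrt\delta/2$ in $\mathbb R^{2k}$. By volume, there are at most $(1+2\sqrt{P/\delta})^{2k}\le(9P/\delta)^k$ of them. There are at most $(en/k)^k$ supports. Take $Q$ to be a maximal such subset. ∎

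Fix a finite grid $\Lambda\subset\Theta$, independent of $n$, such that every point of $\Theta$ is within distance $\sqrt\xi$ of $\Lambda$. The decoder outputs

$$(\hat{\mathbf x},\hat{\boldsymbol\theta})\in\operatorname*{arg\,min}_{(\mathbf z,\boldsymbol\theta')\in Q\times\Lambda}\big\|\mathbf y-\mathbf A\big(\mathcal T(\mathbf z,\boldsymbol\theta')\big)\big\|,$$

with ties broken in a fixed order. For model (1), take $\mathcal T(\mathbf z,\boldsymbol\theta')=\mathbf z$ and let $\Lambda$ be a single point.

### B. Proof of Theorem 1

The only probabilistic estimate needed is the following.

**Lemma 3:** *Let $\mathbf G\in\mathbb C^{m\times N}$ have i.i.d. $\mathcal N_C(0,1)$ entries, and let $0<\alpha<\beta$. For fixed vectors with $\|\mathbf u\|^2\le\alpha$ and $\|\mathbf v\|^2\ge\beta$,*

$$\mathbb P\big(\|\mathbf G\mathbf v\|\le\|\mathbf G\mathbf u\|\big)\le\Big(\frac{4\alpha\beta}{(\alpha+\beta)^2}\Big)^m=e^{-m\phi(\beta/\alpha)}.$$

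*Proof:* Let $s=(\beta-\alpha)/(2\alpha\beta)$ and $\mathbf M=\mathbf I+s\mathbf v\mathbf v^*-s\mathbf u\mathbf u^*$. Since $s\alpha<1/2$, the matrix $\mathbf M$ is positive definite. Markov's inequality and independence of the rows bound the probability by

$$\mathbb E\,e^{s\|\mathbf G\mathbf u\|^2-s\|\mathbf G\mathbf v\|^2}=\Big(\pi^{-N}\int_{\mathbb C^N}e^{-\mathbf g^*\mathbf M\mathbf g}\,d\mathbf g\Big)^m=(\det\mathbf M)^{-m}.$$

Using $\det(\mathbf I+\mathbf X\mathbf Y)=\det(\mathbf I+\mathbf Y\mathbf X)$,

$$\det\mathbf M=\det\begin{pmatrix}1+s\|\mathbf v\|^2&s\,\mathbf v^*\mathbf u\\-s\,\mathbf u^*\mathbf v&1-s\|\mathbf u\|^2\end{pmatrix}\ge(1+s\beta)(1-s\alpha)=\frac{(\alpha+\beta)^2}{4\alpha\beta},$$

because the off-diagonal entries contribute $s^2|\mathbf u^*\mathbf v|^2\ge0$. ∎

Now fix $(\mathbf x,\boldsymbol\theta)$, and let $D$ satisfy (3) for the model under consideration. The matrix $\mathbf G=[\mathbf A,\ \mathbf n/\sigma]$ has i.i.d. $\mathcal N_C(0,1)$ entries. The residual of a candidate $c=(\mathbf z,\boldsymbol\theta')$ is $\mathbf G\mathbf w_c$, where

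$$\mathbf w_c=\begin{pmatrix}\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf z,\boldsymbol\theta')\\ \sigma\end{pmatrix}$$

is not random.

Choose a candidate $c_0=(\mathbf q,\tilde{\boldsymbol\theta})$ with $\|\mathbf x-\mathbf q\|^2\le\delta$ and $\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|^2\le\xi$. Insert $\mathcal T(\mathbf x,\tilde{\boldsymbol\theta})$, and apply $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ with Properties 2 and 3. This gives

$$\|\mathbf w_{c_0}\|^2\le\alpha:=\lambda\delta+\gamma+\sigma^2,\qquad\text{where }\lambda=2B(1+\mu),\ \gamma=2\eta P. \tag{6}$$

By Property 4, every candidate with $\|\mathbf x-\mathbf z\|^2\ge D$ satisfies

$$\|\mathbf w_c\|^2\ge\beta:=\tau D+\sigma^2. \tag{7}$$

In model (1), both (6) and (7) hold directly with $\lambda=\tau=1$ and $\gamma=0$.

An error requires $\|\mathbf G\mathbf w_c\|\le\|\mathbf G\mathbf w_{c_0}\|$ for some candidate satisfying (7). Hence, whenever $\beta>\alpha$, Lemmas 2 and 3 and the union bound give

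$$p_{err}\le|\Lambda|\exp\big(kL(\delta)-m\,\phi(\beta/\alpha)\big). \tag{8}$$

It remains to substitute the constants. Suppose that $\delta\le P$ and $K>1$ are constants with

$$\beta>K\alpha\qquad\text{and}\qquad m\,\phi(K)\ge kL(\delta)\ \text{ for all large }n. \tag{9}$$

Then $m\to\infty$, since $kL(\delta)\ge k\log(en/k)\ge\log n$. By (8),

$$p_{err}\le|\Lambda|\,e^{-m(\phi(\beta/\alpha)-\phi(K))}\to0$$

uniformly in $(\mathbf x,\boldsymbol\theta)$. To verify (9), note that in either model (3) says $\beta>\lambda\epsilon+\gamma+2\sigma^2$.

For (a), take $\delta=\epsilon$ and $K=1+\sigma^2/\Delta$. Then $\alpha\le\Delta$, so $\beta>\alpha+\sigma^2\ge K\alpha$. The second part of (9) follows from (4), because $\phi(K)\ge\big(\sigma^2/(2\Delta+\sigma^2)\big)^2$.

For (b), take $\delta=P/C_{ge}$ and the stated $K$. Since $\lambda\ge1$ and $\lambda\eta P\ge\gamma$, we have $\lambda\epsilon\ge K\lambda\delta+(K-1)(\gamma+\sigma^2)$, so $\beta>K\alpha$. The second part of (9) holds because $L(\delta)\le C_{ge}\,\phi(K)\log(n/k)$ when $n/k\ge r$.

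For (c), condition (3) and $\tau\le B$ give $D>P$. Any fixed $k$-sparse output of norm less than $\sqrt D-\sqrt P$ is then always successful. ∎

## IV. Numerical Example

We evaluate the two sufficient conditions for

$$B=2,\quad \mu=1/4,\quad \tau=1,\quad P=1,\quad \eta=0.005,\quad \sigma^2=0.02,\quad n/k=10^4.$$

With $\epsilon=0.002$ we have $\Delta=0.04$. The target is thus any distortion above $0.04$ in the joint model, and above $0.022$ in the standard model.

As $\zeta\to0$, the number of measurements required by (5) tends to $36\,k\log(6e\cdot10^7)\approx681\,k$. Condition (4) requires $25\,k\log(4.5e\cdot10^7)\approx466\,k$. Neither figure is claimed to be necessary.

## V. Conclusions

We have reproved the achievability theorem of [3], under its assumptions, from a volume count, one Gaussian integral and a union bound. Comparing residuals with each other removes the threshold and both chi-square tail inequalities, and gives the finite-length bound (8) for both models. As in [3], the decoder performs an exhaustive search, and the proof relies on the Gaussian distribution of the matrix and the noise.
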